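# How Accurate Must the Oracle Be? The Price of Weak Regression in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rohatgi and Foster showed that one-context regression suffices for reinforcement learning (RL) in Block MDPs with resets. Their reduction needs the regression error to vanish polynomially in every parameter of the problem. Can this requirement be dropped, as it is in boosting? What does that cost?

First, we show that for reward-directed RL with resets, *every* squared error $\eta$ below the trivial value $1/4$ suffices. With $A$ actions, horizon $H$ and suboptimality $\epsilon$, the price is a factor of about $A^{\Lambda}$, where $\Lambda=\log(H/\epsilon)/\log(1/\gamma_\star(\eta))$ and $\gamma_\star$ is an explicit algebraic function. We prove that no black-box reduction improves this exponent by more than $O(\log\Lambda)$. Second, we show that boosting is impossible without resets, and impossible for exact policy covers even with resets. Third, under an exponential hardness assumption for noisy linear equations, we exhibit a natural class for which weak regression, reward-directed RL and reward-free RL take time $n^{O(1)}$, $n^{\Theta(\sqrt{\log n})}$ and $n^{\Theta(\log n)}$, respectively.

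## 1 Introduction

An oracle-efficient algorithm turns an assumption about supervised learning into a guarantee for a harder task, so it is natural to seek the weakest assumption that works. Rohatgi and Foster [RF25] pursued this program for exploration in Block MDPs. They ranked oracles by their inputs: regression on pairs of observations is necessary and sufficient under episodic access, while regression on single observations suffices under reset access.

Both oracles must reach any requested accuracy. This is a substantial assumption, since a training procedure may find strong signals and miss faint ones however much data it is given. In noiseless classification such an error floor is harmless, because any weak learner can be boosted [FS97]. In RL, faint signals seem essential: a rarely visited state may be the only route to the reward. We therefore ask:

> *How inaccurate can a regression oracle be and still suffice for reinforcement learning, and at what cost?*

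### 1.1 Background: Block MDPs and Weak Oracles

In a Block MDP [DKJ+19], each observation $x$ determines one of $S$ latent states through an unknown decoder $\phi^\star$ from a known class $\Phi$. *One-context regression* is the task of estimating $\mathbb E[y\mid x]$ when it depends only on $\phi^\star(x)$. *Two-context regression* is the same task for pairs of observations.

The reductions of [RF25, Theorems 3.1 and 4.1] request squared error $(\epsilon\delta/HSA)^{C}$ for a large constant $C$, where $\delta$ is the failure probability. We consider oracles that promise only a fixed error $\eta$. The constant prediction $1/2$ achieves $\eta=1/4$, so $\eta<1/4$ is the least one can ask.

Boosting for RL was studied by Brukhim, Hazan and Singh [BHS22]. Their guarantees assume state coverage, and their weak learner's additive error must still vanish with $\epsilon$. Here the oracle has an error floor and must also drive exploration. Appendix A discusses further related work.

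### 1.2 Contributions

**The price of a weak oracle under reset access (Section 3).** Define

$$
\gamma_\star(\eta)=\frac{9\left(1-\sqrt{1-3\eta}\right)}{2\left(2-\sqrt{1-3\eta}\right)^2},
\qquad
\Lambda=\frac{\log(H/\epsilon)}{\log(1/\gamma_\star(\eta))}.
\tag{1}
$$

For reward-directed RL, the optimal exponent of $A$ in a black-box reduction lies between $\Lambda-O(\log\Lambda)$ and $\Lambda+O(1)$. With a bounded number of actions, any nontrivial oracle therefore gives a polynomial-time algorithm. With many actions, a quasi-polynomial cost is unavoidable, and we determine the leading constant in its exponent.

**Two tasks that cannot be boosted (Section 4).** For the policy covers of [RF25] under reset access, the critical error is $\epsilon^2$, up to a factor polynomial in $S$ and $A$ and independent of $H$. Under episodic access, even constant suboptimality requires error $O(1/H)$, and a two-context oracle does not help. Resets thus reduce the accuracy an oracle needs, as well as the number of its contexts.

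**A computational separation for hyperplanes (Section 5).** The tradeoff also appears without oracles. For hyperplanes over a finite field, and under an explicit hardness assumption, reward-directed RL with resets is superpolynomially easier than reward-free RL with resets. Whether these tasks differ computationally was asked in [RF25, Section 6].

## 2 Preliminaries

### 2.1 Block MDPs and Access Models

A $\Phi$-decodable Block MDP has horizon $H\ge2$, latent space $\mathcal S$ of size $S$, observation space $\mathcal X$, and action set $\mathcal A$ of size $A\ge2$. The state $s_1$ has a fixed law, and $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. The observation $x_h$ is drawn from a law depending only on $(h,s_h)$, and $\phi^\star(x_h)=s_h$ for some $\phi^\star\in\Phi$. We write $d_h^\pi(s)=\Pr^\pi[s_h=s]$.

Playing $a$ at $x$ in layer $h$ also returns a reward in $[0,1]$ with mean $r_h(\phi^\star(x),a)$. From any layer and state onward, the mean rewards along any trajectory sum to at most $1$.

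With *episodic access*, the learner samples whole episodes. With *reset access*, it may also return to any observation, at the layer where it was seen, and sample a fresh transition from it.

### 2.2 Computational Problems

Throughout, $\epsilon\le1/4$. *Reward-directed RL* asks for a policy whose value is within $\epsilon$ of optimal. *Reward-free RL*, as in [RF25], asks for a $(1,\epsilon)$-*policy cover*: a set $\Psi$ with $\max_{\pi\in\Psi}d_h^\pi(s)\ge\max_\pi d_h^\pi(s)-\epsilon$ for all $h,s$. Output policies cannot use resets.

**Definition 2.1 (Weak oracle).** An $(\eta,N)$-*oracle* for $\Phi$ is a randomized procedure with the following guarantee. Suppose it is given $N$ i.i.d. samples $(x,y)$, where $x$ has any distribution, $y\in\{0,1\}$, and $\mathbb E[y\mid x]=f(\phi(x))$ for some $\phi\in\Phi$ and $f:\mathcal S\to[0,1]$. Then with probability at least $1/2$ it returns $g:\mathcal X\to[0,1]$ with
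$$\mathbb E\,(g(x)-f(\phi(x)))^2\le\eta.$$
Its output always has a description of at most $N$ bits and can be evaluated in time $\mathrm{poly}(N)$.

A *two-context* $(\eta,N)$-oracle is defined in the same way, for pairs $(x_1,x_2)$ with any joint distribution and $f:\mathcal S^2\to[0,1]$. Running times charge each oracle call its input length.

**Definition 2.2 (Black-box algorithm).** A black-box algorithm accesses $\Phi=\{\phi_j\}$ by evaluating $\phi_j(x)$ for $j,x$ of its choice, and by calling the oracle on arbitrary datasets with binary labels. Its output policies may also evaluate decoders. It has *cost* $T$ if $T$ bounds each of the following: its MDP queries, its decoder evaluations, the total size of its datasets, the number of output policies, and the decoder evaluations a policy makes per action. All other computation is free.

For $\gamma\in(0,1)$, define

$$
v(\gamma)=\max_{\lambda\in[0,1]}\frac{\gamma\lambda(1-\lambda)^2}{1-\gamma\lambda}.
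\tag{2}
$$

To interpret this, suppose that two sources agree except that the first puts mass $\gamma$ on a new latent state. Label their samples $1$ and $0$, and mix them in proportions $\lambda$ and $1-\lambda$. The fraction in (2) is the amount by which the Bayes predictor beats the best constant. Lemma B.1 shows that $v$ is an increasing bijection from $(0,1)$ to $(0,1/4)$, with inverse $\gamma_\star$.

## 3 The Price of a Weak Oracle under Reset Access

### 3.1 Sufficiency: Reducing RL to Weak Regression

**Theorem 3.1.** *Let $0<\eta<1/4$ and $\gamma_\star(\eta)<\gamma<1$. Set*
$$\Delta=v(\gamma)-\eta,\qquad L=\min\left\{H,\left\lceil\frac{\log(8H/\epsilon)}{\log(1/\gamma)}\right\rceil\right\}.$$
*Given an $(\eta,N)$-oracle for any class $\Phi$, and reset access to a $\Phi$-decodable Block MDP, one can find an $\epsilon$-optimal policy with probability $1-\delta$ in time*
$$A^{L}\cdot\mathrm{poly}(S,A,H,N,1/\epsilon,1/\delta,1/\Delta).$$
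*The degree of the polynomial is an absolute constant.*

**Proof overview.** The algorithm stores at most $S$ observations per layer. It discards an observation when the oracle cannot tell its successors from those of a stored one. Discarded states may be important, but all except a $\gamma$ fraction of their transition mass is dominated by that of a stored state.

A trajectory is unlikely to take $L$ undominated steps in a row. It is therefore covered by playing at most $L$ random actions from a stored observation. Given this coverage, resets turn dynamic programming into noiseless classification, which can be boosted. See Appendix C.

### 3.2 Necessity: A Matching Lower Bound

**Theorem 3.2.** *Let $0<\eta<1/4$, $0<\gamma<\gamma_\star(\eta)$ and $\Delta=\eta-v(\gamma)$. Let $L\ge1$ be an integer with*
$$(L+1)\lceil4\epsilon\gamma^{-L}\rceil\le H-1.$$
*For every $A$, there is a distribution over classes with $S=4$, $(\eta,N)$-oracles and Block MDPs, where*
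$$N\le\mathrm{poly}\left(\frac1\Delta,\ L\log A,\ \log\frac{H}{\epsilon\gamma(1-\gamma)}\right),$$
*on which every black-box algorithm with reset access and cost at most $A^{L+1}/100$ finds an $\epsilon$-optimal policy with probability at most $1/4$.*

**Proof overview.** The MDP is a sequence of combination locks in which a correct action makes progress only with probability $\gamma$. The oracle is penalized least squares. However the learner selects, repeats and labels observations, the true decoder improves the fit by at most about $v(\gamma)$, which does not pay the penalty. The learner must therefore guess a whole combination. See Appendix D.

For fixed $\eta,H,\epsilon$, let $e(\eta,H,\epsilon)$ be the infimum of exponents $e$ for which some black-box algorithm with resets always succeeds with probability $1/2$ at cost $A^e\,\mathrm{poly}(S,N)$.

**Corollary 3.3.** *If $2\le\Lambda\le H/3$, then, with constants depending only on $\eta$,*
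$$\Lambda-O(\log\Lambda)\ \le\ e(\eta,H,\epsilon)\ \le\ \Lambda+O(1).$$

*Proof.* For the upper bound, take $\gamma$ close to $\gamma_\star$ in Theorem 3.1. For the lower bound we may assume that $\Lambda$ is large. Let $L=\lfloor\Lambda-C\log\Lambda\rfloor$ for a large $C=C(\eta)$. Both $L+1$ and $4\epsilon(L+1)\gamma_\star^{-L}$ are then less than $H/3$, so Theorem 3.2 applies for $\gamma$ close to $\gamma_\star$. Its $N$ is polylogarithmic in $A$, so $e\ge L+1$. ∎

## 4 Two Tasks That Cannot Be Boosted

Theorem 3.1 uses both rewards and resets. The next two results show that it needs both. Their proofs are in Appendix E.

### 4.1 Reward-Free RL with Resets

**Theorem 4.1.**

1. *If $\eta\le2^{-14}\epsilon^2/(SA)^3$, then an $(\eta,N)$-oracle and reset access suffice to find a $(1,\epsilon)$-policy cover with probability $1-\delta$, in time $\mathrm{poly}(S,A,H,N,1/\epsilon,1/\delta)$.*
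2. *Let $90\epsilon^2\le\eta<1/4$. For every $T$, there is a distribution over instances with $H=S=A=2$ and a two-context $(\eta,\mathrm{poly}(\log T,1/\epsilon))$-oracle, on which every black-box algorithm with resets and cost $T$ finds a $(1,\epsilon)$-policy cover with probability at most $1/4$.*

The accuracy required in [RF25, Theorem 4.1] can thus be made independent of $H$ and $\delta$. Its dependence on $\epsilon$ can be improved to quadratic and no further.

### 4.2 Reward-Directed RL without Resets

**Theorem 4.2.** *For all $0<\eta<1/4$, $H$ and $T$, there is a distribution over instances with $A=2$, $S=2H$ and a two-context $(\eta,\mathrm{poly}(\log T,H,1/\eta))$-oracle such that the following holds. The optimal value is at least $1-e^{-\eta(H-1)/80}$. Yet for every black-box algorithm with episodic access and cost $T$, with probability at least $3/4$, all its output policies have value at most $2e^{-\eta(H-1)/80}$.*

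For fixed $\eta$, Theorem 3.1 solves these same instances in polynomial time using resets.

## 5 A Computational Separation for Hyperplanes

Let $n=2^k$, and fix a prime $q\in[2^{k^2},2^{k^2+1}]$. On $\mathcal X=[k]\times\mathbb F_q^k$, let $\Phi_n$ consist of the decoders
$$\phi_\theta(h,u)=\mathbf 1[\langle\theta_h,u\rangle=0],\qquad\theta_1,\dots,\theta_k\in\mathbb F_q^k\setminus\{0\}.$$

**Assumption 5.1 (Planted hyperplane).** There is $c>0$ such that the following holds for all large $k$ and all $\gamma\in\{2^{-1},\dots,2^{-k}\}$. For a uniform nonzero $\theta$, no circuit of size $\gamma^{-ck}$ has advantage $\gamma^{ck}$ in distinguishing i.i.d. samples of
$$(1-\gamma)\,\mathrm{Unif}(\mathbb F_q^k)+\gamma\,\mathrm{Unif}(\theta^\perp)$$
from uniform samples.

This is a high-noise version of learning parity with noise over a large field (cf. [IPS09]). It says that guessing $k$ uncorrupted samples [Pra62] is optimal up to a polynomial. It is a strong assumption, and we do not derive it from a standard one. Only the lower bounds below use it.

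**Theorem 5.2.** *Consider $\Phi_n$ under reset access, with $H,A,1/\epsilon,1/\delta\le\mathrm{poly}(n)$.*

1. *Regression with error $\eta\le1/4$ takes time $n^{O(\log(1/\eta))}$.*
2. *Reward-directed RL takes time $n^{O(\sqrt{\log n})}$. Under Assumption 5.1 it requires time $n^{\Omega(\sqrt{\log n})}$.*
3. *Reward-free RL takes time $n^{O(\log n)}$. Under Assumption 5.1 it requires time $n^{\Omega(\log n)}$, even when $H=A=2$.*

Under the assumption, there is consequently no polynomial-time reduction from reward-free RL to reward-directed RL for this class with resets. By Theorem 4.1, there is none from regression at inverse-polynomial error either.

**Proof overview.** Running the oracle at error $\eta\approx\gamma$ costs $\gamma^{-O(k)}$. Theorem 3.1 adds a factor $n^{O(k/\log(1/\gamma))}$. The two balance at $\gamma=2^{-\sqrt k}$, and a combination lock with this value of $\gamma$ gives the matching lower bound. See Appendix F.

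## 6 Discussion and Future Work

**The episodic threshold?** Theorem 4.2 shows that error $O(1/H)$ is necessary, and [RF25] show that some inverse polynomial suffices. The optimal exponent remains open.

**Sharper bounds with resets?** Corollary 3.3 leaves an additive gap of $O(\log\Lambda)$ in the exponent. Theorem 4.1 leaves a factor of order $(SA)^3$ in the critical error.

**Standard assumptions?** It would be interesting to obtain the three running times of Theorem 5.2 from a lattice assumption.

## Appendix A Additional Related Work

**Algorithms with resets.** Returning to stored observations and acting randomly is the idea behind Go-Explore [EHL+21]. Core sets appear in the RVFS algorithm [MFR24], which uses a stronger optimization oracle. Pruning by two-sample tests is known for deterministic latent dynamics [EMK+22, GMR24]. Lemma C.3 shows that a coarse test still gives coverage under stochastic dynamics, using a coupling in the style of Doeblin.

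Our planning stage combines standard tools: boosting [FS97], Occam's razor [BEHW87], and randomly shifted rounding [ILPS22], which was also used with resets in [MFR24]. The weight functions and prototype observations in Appendix E.1 come from [RF25], building on [MHKL20].

**Lower bounds.** The closest lower bound is that of [GMR24], who show that even accurate one-context regression is insufficient under episodic access. We borrow their strategy of showing that no efficient learner can pose an informative query. Under resets, accurate regression is sufficient, so our argument must measure how much signal a query can contain. Limits on boosting noisy classifiers were proved in [KS05]. The layer-by-layer hybrid in Appendix F follows the hardness proof for Low-Rank MDPs in [RF25].

## Appendix B Additional Preliminaries

Suppose a group of examples has mass $a$ on label $1$ and mass $b$ on label $0$. The best constant prediction has square loss
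$$\ell(a,b)=\min_{t\in[0,1]}\big[a(1-t)^2+bt^2\big]=\frac{ab}{a+b},\qquad\ell(0,0)=0.$$
This is a minimum of linear functions with coefficients in $[0,1]$. Hence $\ell$ is concave and homogeneous, and it is nondecreasing and $1$-Lipschitz in each argument. Direct calculation gives

$$
v(\gamma)=\max_\lambda\big[\ell(\lambda,1-\lambda)-\ell((1-\gamma)\lambda,1-\lambda)\big].
\tag{3}
$$

**Lemma B.1.** *The maximizer in (2) lies in $(1/3,1/2)$, and $4\gamma/27\le v(\gamma)\le\gamma/4$. The function $v$ is an increasing bijection $(0,1)\to(0,1/4)$ with inverse $\gamma_\star$.*

*Proof.* The logarithmic derivative vanishes exactly when $2\gamma\lambda^2-3\lambda+1=0$. This equation has one root in $(0,1)$, which increases from $1/3$ to $1/2$ with $\gamma$. At that root,
$$\gamma=\frac{3\lambda-1}{2\lambda^2},\qquad v=(3\lambda-1)(1-\lambda).$$
Solving gives $\lambda=(2-\sqrt{1-3v})/3$, and hence the formula in (1). The lower bound follows by taking $\lambda=1/3$. The upper bound follows from $1-\lambda\le1-\gamma\lambda$. ∎

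## Appendix C Proof of Theorem 3.1

### C.1 A Coarse Test

Let $\lambda$ be the maximizer in (2). For latent distributions $P,Q$ at the same layer, draw $y\sim\mathrm{Ber}(\lambda)$. Then draw an observation with latent law $P$ if $y=1$, and $Q$ if $y=0$. The Bayes predictor is $f=\lambda P/(\lambda P+(1-\lambda)Q)$, a function of the latent state. Its loss is $\lambda(1-\lambda)-\Gamma(P,Q)$, where $\Gamma(P,Q)$ denotes the variance of $f$.

Say that an observation $z$ at layer $h$ *covers* a state $s$ if
$$\Gamma\big(P_h(\cdot\mid s,a),\,P_h(\cdot\mid\phi^\star(z),a)\big)\le\eta+\Delta/2\quad\text{for all }a.$$

**Lemma C.1.** *If $\Gamma(P,Q)\le\eta+\Delta/2$, then*
$$\sum_s\big(P(s)-\tfrac2\Delta Q(s)\big)_+\le\gamma\qquad\text{and}\qquad\mathrm{TV}(P,Q)\le2\sqrt\gamma.$$

*Proof.* Suppose the first claim fails, and let $F=\{P>\frac2\Delta Q\}$. Then $P(F)>\gamma$ and $Q(F)<\Delta/2$. Predicting $1$ on $F$ and the best constant elsewhere has loss less than $\Delta/2+\ell((1-\gamma)\lambda,1-\lambda)$. By (3), $\Gamma>v(\gamma)-\Delta/2=\eta+\Delta/2$, a contradiction.

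For the second claim, $\sqrt\Gamma\ge\mathbb E|f-\lambda|=2\lambda(1-\lambda)\mathrm{TV}(P,Q)\ge\frac49\mathrm{TV}(P,Q)$, while $\Gamma\le v(\gamma)\le\gamma/4$. ∎

**Lemma C.2.** *There is a test on observations $x,z$ at a layer $h<H$, running in time $A\cdot\mathrm{poly}(N,1/\Delta,\log(A/\delta_0))$, with the following properties. With probability $1-\delta_0$, it accepts if $\phi^\star(x)=\phi^\star(z)$, and rejects if $z$ does not cover $\phi^\star(x)$. The law of its outcome depends on $x$ only through $\phi^\star(x)$.*

*Proof.* For each action, use resets to sample the regression problem above, labeling successors of $x$ by $1$ and successors of $z$ by $0$. Call the oracle $\lceil\log_2(2/\delta_0)\rceil$ times on independent datasets. On fresh data, estimate all the resulting losses with error less than $\Delta/4$, with total failure probability $\delta_0/2$. Reject if some estimate is at most $\lambda(1-\lambda)-\Delta/4$.

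If the latent states agree, the label is independent of the observation, so every loss is at least $\lambda(1-\lambda)$. If $z$ does not cover $\phi^\star(x)$, then for some action any successful call has loss below $\lambda(1-\lambda)-\Delta/2$. The last property holds because the test looks only at successors. ∎

### C.2 Building the Core Sets

Set
$$\kappa=\frac{2LSA^L}{\Delta},\qquad\tau=\frac{\epsilon^2}{8\kappa H},\qquad m=\left\lceil\frac1\tau\log\frac{4H(S+1)}\delta\right\rceil,\qquad\delta_0=\frac{\epsilon\delta}{4H(S+1)Sm}.$$
Let $Z_0$ contain a dummy root, from which every action leads to the initial distribution. For $h=1,\dots,H$:

1. Define a distribution $\mu_h$ on layer-$h$ observations. Choose $t$ uniformly from $\{1,\dots,\min(L,h)\}$, reset to a uniform member of $Z_{h-t}$, and play $t$ uniform actions.
2. If $h<H$, start with $Z_h$ empty. Repeatedly draw $x\sim\mu_h$, test it against all members of $Z_h$, and add it if every test rejects. Stop after $m$ consecutive draws add nothing. Abort if $|Z_h|>S$.

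We also write $\mu_h$ for the induced latent distribution.

**Lemma C.3.** *With probability $1-\delta/2$, the construction does not abort, and there are sets $U_h\subseteq\mathcal S$, with $U_H=\emptyset$, that satisfy the following.*

1. *Let $h<H$ and $\phi^\star(x)\notin U_h$, and test $x$ against the members of $Z_h$ in order. With probability $1-2\epsilon$, some member accepts, and the first to do so covers $\phi^\star(x)$.*
2. *For every policy $\pi$ and all sets $E_1,\dots,E_H\subseteq\mathcal X$,*
$$\Pr^\pi\big[\exists h:\ x_h\in E_h\text{ or }s_h\in U_h\big]\le\frac\epsilon4+\kappa\sum_h\mu_h(E_h).\tag{4}$$

*Proof.* There are at most $H(S+1)Sm$ tests. With probability $1-\delta/4$, none rejects a pair with equal latent states. The members of each $Z_h$ then have distinct latent states, so the construction does not abort.

If a fresh draw would be added with probability more than $\tau$, then $m$ draws add nothing with probability at most $e^{-\tau m}$. So with probability $1-\delta/4$, each final $Z_h$ unanimously rejects a fresh draw with probability at most $\tau$.

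Let $U_h$ contain the states that are unanimously rejected with probability more than $\epsilon$. Markov's inequality gives $\mu_h(U_h)\le\epsilon/(8\kappa H)$. Part 1 follows from Lemma C.2, since $S\delta_0\le\epsilon$. In particular, every $s\notin U_h$ is covered by some member $z_h(s)$ of $Z_h$.

For part 2, run $\pi$. When $s_h\notin U_h$, mark step $h$ as *dominated* with probability
$$\min\left\{1,\ \frac{2\,P_h(s_{h+1}\mid\phi^\star(z_h(s_h)),a_h)}{\Delta\,P_h(s_{h+1}\mid s_h,a_h)}\right\}.$$
Step $0$, from the root, is always dominated. Stop the trajectory as soon as $L$ consecutive steps are undominated. Otherwise it *arrives* at the next layer $h$, where we stop it if $x_h\in E_h$ or $s_h\in U_h$.

By Lemma C.1, each step is undominated with conditional probability at most $\gamma$. Stops of the first kind thus have probability at most $H\gamma^L\le\epsilon/8$ if $L<H$. They cannot occur if $L=H$.

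A trajectory that arrives at layer $h$ has a dominated step $h-t$ for some $t\le\min(L,h)$. Let $\nu_{z,t}$ be the latent law after $t$ uniform actions from $z$. Given the history through $a_{h-t}$, the probability of a dominated step into $s'$ is at most $2/\Delta$ times the transition probability into $s'$ from $z_{h-t}(s_{h-t})$ under the same action. Replacing $t$ actions by uniform ones costs at most a factor $A^t$. Hence
$$\Pr[\text{arrive at layer }h\text{ in state }s]\le\frac2\Delta\sum_tA^t\sum_{z\in Z_{h-t}}\nu_{z,t}(s)\le\kappa\,\mu_h(s).$$
Given $s_h$, the observation $x_h$ is independent of arrival, so the same bound holds for sets of observations. Stops of the second kind therefore have probability at most $\kappa\sum_h(\mu_h(E_h)+\mu_h(U_h))$. Adding the two bounds gives (4). ∎

### C.3 Planning by Boosting

**Lemma C.4.** *Let $b:\mathcal S\to\{0,1\}$, and let $\mu$ be any distribution on $\mathcal X$. From exact examples $(x,b(\phi^\star(x)))$ with $x\sim\mu$, one can learn a classifier of error $\rho$ with probability $1-\delta'$. The time and number of examples are $\rho^{-1}\mathrm{poly}(N,1/\Delta,\log(1/\rho\delta'))$.*

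*Proof.* Draw $n$ examples and give them equal weights. In each of $R=\lceil2\Delta^{-2}\log(2n)\rceil$ rounds, call the oracle on samples from the weighted empirical distribution until it returns a predictor $g_t$ of weighted square loss at most $\eta$. This condition can be checked directly, and $O(\log(R/\delta'))$ attempts per round suffice.

Since $\eta<1/4-\Delta$, the weighted absolute loss of $g_t$ is at most $\sqrt\eta\le1/2-\Delta$. Multiply the weight of example $i$ by $\exp(\Delta|g_t(x_i)-y_i|)$. Applying Hoeffding's lemma to the total weight gives, for every $i$,
$$\frac1R\sum_t|g_t(x_i)-y_i|\le\frac12-\Delta+\frac\Delta8+\frac{\log n}{R\Delta}<\frac12.$$
Thresholding the average predictor at $1/2$ thus fits every example. There are at most $2^{(N+1)R}$ such classifiers, so Occam's razor bounds the error by $O((NR+\log(1/\delta'))/n)$. ∎

**Lemma C.5.** *Suppose (4) holds. For any reward function that can be sampled as in Section 2.1, one can find an $\epsilon$-optimal policy with probability $1-\delta/2$, in time $\kappa\cdot\mathrm{poly}(S,A,H,N,1/\epsilon,1/\delta,1/\Delta)$.*

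*Proof.* Let $\zeta=\epsilon/(4H)$ and $\widehat V_{H+1}=0$. For $h=H,\dots,1$, given $\widehat V_{h+1}:\mathcal X\to[0,1]$, define
$$q_h(s,a)=r_h(s,a)+\mathbb E[\widehat V_{h+1}(x_{h+1})\mid s_h=s,a_h=a].$$
This is exactly a function of the latent state and action, whatever errors $\widehat V_{h+1}$ makes. Round it down to a grid of spacing $\zeta$ with a uniformly random offset. The *label* of $s$ consists of the first action maximizing the rounded value, together with that value clipped to $[0,1]$. It has $O(\log(A/\zeta))$ bits.

Except with probability $\delta/(8H)$, all $SA$ numbers $q_h(s,a)$ are at distance at least $\delta\zeta/(16SAH)$ from the grid. Polynomially many resets at an observation then reveal its label exactly, with logarithmic dependence on the failure probability.

Apply Lemma C.4 to each bit under $\mu_h$. This yields $\widehat\pi_h:\mathcal X\to\mathcal A$ and $\widehat V_h:\mathcal X\to[0,1]$ that agree with the label outside a set $E_h$ with $\mu_h(E_h)\le\epsilon/(8\kappa H)$. Choose the confidence parameters so that all failures together have probability at most $\delta/2$.

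For $x\notin E_h$ with latent state $s$,
$$\min\{1,\max_aq_h(s,a)\}-\zeta\ \le\ \widehat V_h(x)\ \le\ q_h(s,\widehat\pi_h(x)).$$
Let $p_h^\pi(x)$ be the probability that $\pi$, started at $x_h=x$, has $x_{h'}\in E_{h'}$ for some $h'\ge h$. Backward induction gives
$$\widehat V_h-V_h^{\widehat\pi}\le p_h^{\widehat\pi},\qquad V_h^{\pi^\star}-\widehat V_h\le p_h^{\pi^\star}+(H-h+1)\zeta.$$
On $E_h$, both inequalities hold because all values lie in $[0,1]$. Off $E_h$, they follow from the preceding display and the Bellman equations.

By (4), every policy hits some $E_h$ with probability at most $3\epsilon/8$. The suboptimality is therefore at most $3\epsilon/4+H\zeta=\epsilon$. ∎

Theorem 3.1 follows from Lemmas C.3 and C.5. Both stages take time linear in $\kappa$ up to the stated polynomial factors, because $\log(A^L)\le H\log A$. ∎

## Appendix D Proof of Theorem 3.2

Sections D.1 and D.2 are also used in Appendix E. Their parameters are a cost $T$, a finite set $\mathcal C$, and numbers $p\in(0,1)$, $\xi\in(0,1/10]$ and $0<\Delta\le\eta$. Put $S=2|\mathcal C|$ and
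$$d=\left\lceil C\log\frac{THS}{\xi p(1-p)}\right\rceil,\qquad D=\left\lceil\frac{512}{\Delta^2}\Big(d+S^2\log\frac6\Delta\Big)\right\rceil,$$
where $C$ is a large absolute constant. In particular, $4Te^{-d}\le0.01$.

### D.1 The Class and the Oracle

Let $\mathcal X=\mathcal C\times\{0,1\}^d$ and $\mathcal S=\mathcal C\times\{0,1\}$. A latent state $(c,b)$ consists of a *public label* and a *hidden bit*. For $j\in[2^d]$, set $\phi_j(c,u)=(c,\psi_j(u))$, where all the $\psi_j(u)$ are independent $\mathrm{Ber}(p)$ bits.

The true index $j^\star$ is uniform. State $(c,b)$ emits $(c,u)$ with $u$ uniform on $\psi_{j^\star}^{-1}(b)$. We condition on $\psi_{j^\star}$ being nonconstant.

Let $G$ be the set of multiples of $1/\lceil4/\Delta\rceil$ in $[0,1]$. For either one or two contexts, consider two families of $G$-valued predictors.

- A *decoding* predictor applies some $\phi_j$ to each context and then a table $f$.
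- A *memorizing* predictor specifies a set $J$ of at most $2D$ strings and replaces each string outside $J$ by a blank. It then applies a table to the resulting contexts and, if there are two, to the indicator that their original strings were equal.

The oracle minimizes empirical square loss, with a penalty of $\eta-\Delta/2$ on decoding predictors. It breaks ties in favor of memorizing predictors, and then by a fixed order on descriptions. It does not depend on $j^\star$ or on the MDP.

**Lemma D.1.** *For every realization of $\Phi$, this is an $(\eta,N)$-oracle with $N=\mathrm{poly}(d,S,1/\Delta)$.*

*Proof.* All descriptions have $\mathrm{poly}(d,S,1/\Delta)$ bits. By Hoeffding's inequality, with probability at least $1/2$, all empirical losses are within $\Delta/8$ of their means. Compare the output with the Bayes predictor rounded to $G$. Its excess loss is at most $(\eta-\Delta/2)+\Delta/4+(\Delta/4)^2\le\eta$. ∎

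### D.2 The Blind Experiment

In the *blind experiment*, the class and oracle are as above but are unrelated to the MDP. Each query generates a latent state $(c,b)$ by the latent dynamics and displays $(c,u)$ for an independent uniform string $u$. We assign $u$ the hidden bit $b$. A string that first occurs in a dataset is assigned an independent $\mathrm{Ber}(p)$ bit. The experiment halts if an emitted string has occurred before.

A dataset raises an *alarm* if some $G$-valued table, applied to the public labels and assigned bits, beats every memorizing predictor by more than $\eta-\Delta/2$ in empirical loss.

Fix a target set $F\subseteq\mathcal S$. The *blind value* of a policy is its probability of reaching $F$ at layer $H$ when shown independent uniform strings.

**Lemma D.2.** *The real and blind experiments can be coupled so that the following holds, except with probability $\xi+\Pr_{\rm blind}[\text{some alarm}]$. The algorithm outputs the same policies in both, and for each of them $\Pr^\pi[s_H\in F]$ is within $\xi$ of its blind value.*

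*Proof.* Extend both experiments by running each output policy for $\lceil2\xi^{-2}\log(16T/\xi)\rceil$ episodes. Except with probability $\xi/4$, every empirical frequency of $F$ is within $\xi/2$ of its mean in both experiments. It therefore suffices to couple the extended runs, including their latent states. Each has at most $W=\mathrm{poly}(T,H,1/\xi)$ queries, dataset rows and decoder evaluations.

Use the same algorithmic randomness, the same latent randomness, and the same $\psi_j$ for $j\ne j^\star$. Sample the real $\psi_{j^\star}$ lazily, and generate each emission by drawing uniform strings until one has the required bit. As long as the drawn strings are new, their bits are independent of the strings themselves. We may thus take the accepted string to be the blind one, and the rejected strings to be additional independent uniform strings. The number of draws per emission is geometric, with mean at most $1/p_0$, where $p_0=p(1-p)$.

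Without an alarm, the real oracle answers as it would with $j^\star$ deleted from the class. So does the blind oracle, unless its answer names $j^\star$. The runs therefore agree unless there is an alarm or one of the following occurs.

- The blind run evaluates decoder $j^\star$, or an oracle answer names it. That run is independent of $j^\star$, so this has probability $O(W2^{-d})$.
- A drawn string is not new, or a rejected string later occurs in a dataset. Each draw is uniform, and the rejected strings are independent of the blind run. This has probability $O(W^2p_0^{-2}2^{-d})$.

Conditioning on a nonconstant $\psi_{j^\star}$ changes probabilities by at most $2(1-p_0)^{2^d}$. For large $C$, these three terms sum to at most $3\xi/4$. ∎

For a dataset, let $w(u)$ be the fraction of rows containing $u$. Call $u$ *heavy* if $w(u)>2/D$, and *light* otherwise. Since $\sum_uw(u)\le2$, there are at most $D$ heavy strings, and

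$$
\sum_{u\text{ light}}w(u)^2\le4/D.
\tag{5}
$$

### D.3 Rare Bits Raise No Alarm

**Lemma D.3.** *Fix a one-context dataset, and let $\Delta=\eta-v(\gamma)$. Suppose the hidden bits of its strings are bounded above by independent $\mathrm{Ber}(\gamma)$ variables. Then it raises an alarm with probability at most $4|\mathcal C|e^{-d}/2$, provided $|\mathcal C|\le2$.*

*Proof.* Fix a public label $c$. Let $a_y$ be the fraction of rows with public label $c$, a light string and label $y$. Let $e_y$ be the fraction that also have hidden bit $1$. By (5) and Hoeffding's inequality,
$$\Pr[e_y>\gamma a_y+\Delta/16]\le e^{-\Delta^2D/512}\le e^{-d}.$$
Assume that none of these at most $2|\mathcal C|$ events occurs.

On the light rows with public label $c$, every table has loss at least
$$\mathcal L(e_1,e_0)=\ell(e_1,e_0)+\ell(a_1-e_1,a_0-e_0).$$
This function is concave, so its minimum over $[0,\gamma a_1]\times[0,\gamma a_0]$ is at a corner. At $(0,0)$ and $(\gamma a_1,\gamma a_0)$ it equals $\ell(a_1,a_0)$. At the other two corners it is at least $\ell(a_1,a_0)-(a_0+a_1)v(\gamma)$, by (3) and homogeneity. Since $\mathcal L$ is $1$-Lipschitz in each coordinate,
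$$\mathcal L(e_1,e_0)\ge\ell(a_1,a_0)-(a_0+a_1)v(\gamma)-\Delta/8.$$

Now consider the memorizing predictor that copies the given table on heavy strings. On the light rows with each public label, let it predict their mean label rounded to $G$. Its loss exceeds that of the table by at most $v(\gamma)+\Delta/4+(\Delta/4)^2\le\eta-\Delta/2$. ∎

### D.4 The Leaky Locks

Take $\mathcal C=\{\mathsf{open},\mathsf{done}\}$, $p=\gamma$ and $\xi=\epsilon/10$. Let $T=A^{L+1}/100$, which we may assume is at least $1$. Draw a uniform *key*, consisting of one correct action for each step.

The MDP starts at $(\mathsf{open},0)$ and runs through $m=\lceil4\epsilon\gamma^{-L}\rceil$ blocks of $L+1$ steps each. While the public label is $\mathsf{open}$, a block works as follows.

- At its step $i\le L$, the next bit is $\mathrm{Ber}(\gamma)$ if the action is correct and either $i=1$ or the current bit is $1$. Otherwise the next bit is $0$.
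- At its step $L+1$, the public label becomes $\mathsf{done}$ if the action is correct and the current bit is $1$. The next bit is $0$.

All other transitions keep the public label and set the bit to $0$. The reward is $1$ at layer $H$ if the label is $\mathsf{done}$, and is otherwise $0$.

The optimal value is $V^\star=1-(1-\gamma^L)^m$. Since $4\epsilon\le m\gamma^L\le2$,
$$V^\star\ge\tfrac12\min\{1,m\gamma^L\}\ge\max\{2\epsilon,\ m\gamma^L/4\}.$$

Define the *null run* to be the blind run with every public label displayed as $\mathsf{open}$ and every reward displayed as $0$. Its queries, datasets and output are independent of the key and the hidden bits. Condition on them. We bound three events.

1. *Some query enters $\mathsf{done}$.* This requires the query and its ancestors to contain all $L+1$ correct actions of a block. The probability is at most $TA^{-(L+1)}=0.01$. Otherwise the blind and null runs agree.
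2. *The null run raises an alarm.* Give each string its own $\mathrm{Ber}(\gamma)$ coin, so that its hidden bit is either that coin or $0$. By Lemma D.3, the probability is at most $4Te^{-d}\le0.01$.
3. *The null run's policy has blind value at least $V^\star/4$.* Until it reaches $\mathsf{done}$, the policy acts independently of the key and the bits. Its expected blind value is thus at most $m\gamma^LA^{-(L+1)}\le4V^\star/100$. By Markov's inequality, the probability is at most $0.16$.

The blind run therefore raises an alarm with probability at most $0.02$. It outputs a policy of blind value at least $V^\star/4$ with probability at most $0.17$.

An $\epsilon$-optimal policy has real value at least $V^\star/2>V^\star/4+\xi$. By Lemma D.2, the algorithm succeeds with probability at most $0.02+0.17+\xi<1/4$. Lemma D.1 gives the bound on $N$. ∎

## Appendix E Proofs from Section 4

### E.1 Proof of Theorem 4.1, Part 1

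We may assume $\eta=2^{-14}\epsilon^2/(SA)^3$. Set $\gamma=2^{-10}\epsilon^2/A$ and $\epsilon'=\epsilon/(32SA)$, and build the core sets with $\epsilon'$ in place of $\epsilon$. Lemma B.1 gives $\Delta\ge\gamma/14$. Since $\gamma\le1/A$, we have $A^L\le8AH/\epsilon'$. Hence $\kappa$ is polynomial. Divide the failure probability among the polynomially many steps below.

Fix $h<H$ and let $I=Z_h\times\mathcal A$. For $i\in I$, let $Q_i$ be the latent law of the successor. Put
$$\sigma(s)=\sum_iQ_i(s)\le SA,\qquad\nu=\sigma/|I|,\qquad w_i=Q_i/\sigma.$$
Draw a uniform index from $I$ and a successor of it. Then $w_i$ is the Bayes predictor for the event that the index is $i$. Repeated oracle calls followed by validation give an estimate $\widehat w_i$ with squared error at most $2\eta$ under $\nu$.

Let $\mathrm{err}(x)=\max_i|\widehat w_i(x)-w_i(\phi^\star(x))|$, so that $\mathbb E_\nu\,\mathrm{err}^2\le2|I|\eta$. By Markov's inequality, an observation from state $s$ has $\mathrm{err}^2\le4|I|\eta/\nu(s)$ with probability at least $1/2$.

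Draw $O((SA/\epsilon)\log(SH/\delta))$ *prototypes* from $\nu$. With the required probability, each $s$ with $\sigma(s)\ge\epsilon/4$ then has a prototype $\bar x$ satisfying
$$\max_i|\sigma(s)\widehat w_i(\bar x)-Q_i(s)|\le2|I|^{3/2}\sqrt\eta\le\epsilon/16.$$

For each prototype $\bar x$, define a reward at layer $h$. At $(x,a)$, test $x$ against $Z_h$, and return $\widehat w_{(z,a)}(\bar x)$ for the first accepting $z$, or $0$ if there is none. By Lemma C.2, the mean is a function $r(\phi^\star(x),a)$. Optimize this reward to within $\epsilon'$ by Lemma C.5, and add the resulting policy to $\Psi$.

Fix $s$ with $\sigma(s)\ge\epsilon/4$, and its prototype. For $s_h\notin U_h$, Lemmas C.1 and C.3 give
$$|\sigma(s)r(s_h,a)-P_h(s\mid s_h,a)|\le\epsilon/16+2\sqrt\gamma+2\epsilon'SA\le3\epsilon/16.$$
Every policy visits $U_h$ with probability at most $\epsilon'/4$. Therefore
$$\big|\sigma(s)\,\mathbb E^\pi r(s_h,a_h)-d_{h+1}^\pi(s)\big|\le\epsilon/4\quad\text{for all }\pi.$$
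The computed policy thus reaches $s$ with probability within $\epsilon/2+SA\epsilon'\le\epsilon$ of the maximum.

If instead $\sigma(s)<\epsilon/4$, the same lemmas show that every policy has $d_{h+1}^\pi(s)\le\epsilon/4+2\sqrt\gamma+\epsilon'/4\le\epsilon$. Any policy serves for such a state, and also for layer $1$. ∎

### E.2 Nearly Fair Bits Raise No Alarm

Use the two-context oracle of Appendix D with $p=1/2$, $\beta=\sqrt{\eta/10}$ and $\Delta=2\beta^2$. Its penalty is $9\beta^2$.

**Lemma E.1.** *Fix a dataset and a set $J$ of at most $2D$ strings that contains the heavy ones. Condition on the bits of $J$. Suppose the remaining bits can be ordered so that each, given the earlier ones, is $1$ with probability in $[\frac{1-\beta}2,\frac{1+\beta}2]$. Then an alarm has probability at most $e^{-d}$.*

*Proof.* Fix a table $f$, and write the remaining bits as signs $\chi_1,\chi_2,\dots$. Consider the prediction of $f$ on row $i$ as these signs vary. Let $o_i\le1$ be its maximum minus its minimum, and let $\bar g_i$ be its mean under uniform signs. The prediction depends on at most two signs, so its variance under uniform signs is at least $o_i^2/8$.

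Let $M_t$ be the empirical loss of $f$, averaged over uniform values of all signs after the $t$-th. Then
$$M_0\ge\mathrm{loss}(\bar g)+\operatorname{avg}_io_i^2/8,\qquad M_t-M_{t-1}=\chi_tY_t,$$
where $Y_t$ depends only on the earlier signs.

The square loss is $2$-Lipschitz. So $|Y_t|$ is at most the sum of $o_i$ over rows containing the $t$-th string $u_t$, divided by the number of rows. It follows that $|Y_t|\le w(u_t)$ and $\sum_t|Y_t|\le2\operatorname{avg}_io_i$.

The conditional means of the increments therefore sum to at least $-2\beta\operatorname{avg}_io_i$. By (5) and the Azuma–Hoeffding inequality, the centered increments sum to at least $-\Delta/4$, except with probability $e^{-\Delta^2D/128}$. Since $o^2/8-2\beta o\ge-8\beta^2$ for all $o$, we obtain
$$\mathrm{loss}(f)\ge\mathrm{loss}(\bar g)-8\beta^2-\Delta/4.$$

Rounding $\bar g$ to $G$ gives a memorizing predictor and increases its loss by at most $\Delta/4$. So $f$ beats that predictor by at most $9\beta^2$. A union bound over the at most $(6/\Delta)^{S^2}$ tables completes the proof. ∎

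### E.3 Proof of Theorem 4.1, Part 2

Take a single public label and $\mathcal A=\{0,1\}$. The bit $b_1$ is uniform. The bit $b_2$ equals $1$ with probability $(1+\beta)/2$ if $a_1=b_1$, and $(1-\beta)/2$ otherwise. The best policy reaches $b_2=1$ with probability $(1+\beta)/2\ge1/2+3\epsilon/2$. Every policy has blind value $1/2$ for this target.

The learner's view in the blind experiment is independent of the coins that generate the bits. Condition on this view. For a dataset, let $J$ consist of the heavy strings and the parents of those at layer $2$. Order the remaining strings so that those at layer $2$ come last.

A layer-$1$ string outside $J$ has no child in $J$, so its bit is conditionally uniform. The same holds for strings that were never emitted. Each layer-$2$ bit has conditional probability within $\beta/2$ of $1/2$. Lemma E.1 therefore applies.

Apply Lemma D.2 with $\xi=\epsilon/10$. With probability at least $3/4$, every output policy reaches $b_2=1$ with probability at most $1/2+\epsilon/10$. The output is then not a $(1,\epsilon)$-policy cover. ∎

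### E.4 Proof of Theorem 4.2

The public label is a counter in $\{0,\dots,H-1\}$, initially $0$. Each hidden bit $b_h$ is fresh and uniform. The counter increases by one with probability $(1+\beta)/2$ if $a_h=b_h$, and $(1-\beta)/2$ otherwise. The final reward is $1$ if the counter is at least $(H-1)(1/2+\beta/4)$.

Put $\alpha=e^{-(H-1)\beta^2/8}=e^{-\eta(H-1)/80}$. By Hoeffding's inequality, playing $a_h=b_h$ has value at least $1-\alpha$. A policy shown uniform strings produces independent fair increments, so its blind value is at most $\alpha$.

Under episodic access, each hidden bit affects at most one observed increment. Given the learner's view in the blind experiment, the bits are thus independent. Each equals $1$ with probability $1/2$ or $(1\pm\beta)/2$. Lemma E.1 applies with $J$ the set of heavy strings, and Lemma D.2 with $\xi=\alpha/10$ proves the theorem. ∎

## Appendix F Proof of Theorem 5.2

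### F.1 Upper Bounds

We use the closure algorithm for subspaces (cf. [HSW92]). Call the first coordinate of an observation its *tag*, and let $m=\lceil80k/\eta\rceil$. With probability $0.9$, a sample of size $\mathrm{poly}(k,1/\eta)$ contains $m$ points for each tag of mass at least $\eta/(8k)$. The other tags have total mass at most $\eta/8$.

For a tag $h$, let $W_h$ be the span of those of its first $m$ points that lie in $\theta_h^\perp$. In any list of vectors, at most $k$ lie outside the span of the others. By exchangeability, the expected conditional mass of $\theta_h^\perp\setminus W_h$ is at most $k/(m+1)$. With probability $0.9$, these sets have total mass at most $\eta/8$.

For each tag, enumerate the spans of at most $k$ of its first $m$ points. There are $(O(1/\eta))^k$ of them, and they include $W_h$. Pair each span with two prediction values from a grid of spacing $\eta$, one for its members and one for other points.

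Some combination of these choices has squared error at most $\eta/2$. The logarithm of the number of combinations is $O(k^2\log(1/\eta))$. So least squares on a fresh sample of size $\mathrm{poly}(k,1/\eta)$ finds one with error at most $\eta$, with probability $0.9$. This minimization decomposes over tags and takes time $(1/\eta)^{O(k)}$, which proves part 1.

For part 2, apply Theorem 3.1 with $\gamma=2^{-\lceil\sqrt k\rceil}$ and $\eta=\gamma/14$. Then $L=O(\sqrt k)$, so both $A^L$ and the time per oracle call are $2^{O(k^{3/2})}$. For part 3, apply Theorem 4.1 with $\eta=1/\mathrm{poly}(n)$.

### F.2 Lower Bounds

In both constructions the $\theta_h$ are independent and uniform. Layer $h$ emits $(h,u)$, with $u$ uniform on $\theta_h^\perp$ if the latent bit is $1$, and uniform on its complement otherwise. In an experiment with $T'$ queries, we may replace the complement by all of $\mathbb F_q^k$, at a cost of $T'/q$ in total variation. Let $T$ bound both the running time of an algorithm that succeeds with probability $1/2$ and the evaluation time of its policies.

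**Reward-directed RL.** Take
$$\gamma=2^{-\lfloor\sqrt k\rfloor},\qquad L=\lfloor\sqrt k\rfloor-1,\qquad H=L+1,\qquad A=n,\qquad\epsilon=1/n.$$
Use a single block from Section D.4, with no public label. Its last step pays reward $1$ instead of entering $\mathsf{done}$. The optimal value is $\gamma^L\ge4/n$ for large $k$.

Run the algorithm, and then run its policy for $n$ episodes. This takes time $T'=\mathrm{poly}(n,T)$. Let $E$ be the event that some chain of queries from layer $1$ to layer $H$ plays the entire key. Then $\Pr[E]\ge(1-e^{-3})/2>0.4$. All rewards before $E$ occurs are zero, so setting all rewards to zero leaves $\Pr[E]$ unchanged.

In hybrid $t$, all layers after $t$ emit uniform vectors. Hybrid $H$ is the experiment just described, up to total variation $T'/q$. In hybrid $1$, the view is independent of the key, so $\Pr[E]\le T'n^{-(L+1)}$.

Suppose $T'\le n^{L+1}/10$. Then two adjacent hybrids $t-1$ and $t$ differ on $E$ by $\Omega(1/k)$, which gives the following distinguisher. It draws the key and $\theta_1,\dots,\theta_{t-1}$, and simulates the earlier layers itself. At layer $t$, it emits a challenge sample whenever the bit should be $\mathrm{Ber}(\gamma)$, and a uniform vector otherwise. It never needs the bits at layer $t$, because later layers are uniform. It outputs whether $E$ occurred.

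This distinguisher has size $\mathrm{poly}(T')$, so Assumption 5.1 gives $T'\ge\gamma^{-\Omega(k)}$. Whether or not $T'\le n^{L+1}/10$, we conclude that $T\ge2^{\Omega(k^{3/2})}$.

**Reward-free RL.** Take $H=2$, $\mathcal A=\{0,1\}$, $\epsilon=1/n$ and $\gamma=2^{-\lfloor k/4\rfloor}$. Let $b_1\sim\mathrm{Ber}(\gamma)$. Let $b_2\sim\mathrm{Ber}(\gamma)$ if $a_1=b_1$, and let $b_2=0$ otherwise.

Every $(1,\epsilon)$-policy cover contains a policy with $\Pr[a_1\ne b_1]\le\epsilon/\gamma\le\gamma^3$. For this policy,
$$\Pr[a_1=1]\ge\gamma/2,\qquad\Pr[b_1=0\mid a_1=1]\le2\gamma^2.$$

After running the algorithm, draw $k/\gamma^2$ fresh initial observations for each output policy. Accept if, for some policy, there are $k$ vectors on which it plays $1$ and the first $k$ such vectors are linearly dependent. The whole experiment takes time $T'=\mathrm{poly}(n,T)$.

For the policy above, these $k$ vectors exist and all lie in $\theta_1^\perp$ with probability $1-o(1)$. So the experiment accepts with probability at least $0.4$. If both layers instead emit uniform vectors, acceptance requires a fresh uniform vector to lie in the span of at most $k-1$ previously selected ones. This has probability at most $T'/q$.

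Replace layer $2$, and then layer $1$, by uniform emissions. As before, each replacement can be simulated from challenge samples. Unless $T'\ge q/10$, one of them gives a distinguisher with advantage at least $0.1$. Assumption 5.1 now yields $T\ge2^{\Omega(k^2)}$. ∎
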